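\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dist}{{\rm dist}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\Cbar}{\bar{\mC}_+}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\qed}{\hspace*{\fill}~$\blacksquare$\par}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
On robust stabilization by non-classically constrained interpolation: \\ a corrected statement and a short proof
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this work we revisit a theorem of Ringh, Karlsson, and Lindquist, by which a plant can be robustly stabilized if some analytic interpolant avoids a frequency-dependent set on the imaginary axis and at infinity. The theorem is stated for perturbation sets that are sequentially compact under pointwise convergence, but its proof uses locally uniform convergence on the closed half plane. With the latter kind of convergence, we give a short proof based on the maximum principle on one disc and the intermediate value theorem. The same proof works under the original assumptions if the forbidden sets are replaced by cluster sets. Finally, a second-order example shows that some correction is necessary: read literally, the theorem is false.
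\end{abstract}

\section{Introduction}\label{sec:introduction}

Many robust stabilization problems amount to finding a bounded analytic function that takes prescribed values at the unstable poles and zeros of the plant and has restricted range. An uncertain gain leads to a fixed forbidden set \cite{tannenbaum1980, khargonekar1985}, unstructured uncertainty to a frequency-dependent bound on the modulus \cite{kimura1984}, and an uncertain delay to a cut that grows with the frequency \cite[Thm.~1]{ringh2019}.

Ringh, Karlsson, and Lindquist \cite{ringh2020} formulated this principle for a general set $\Omega$ of stable perturbations. Their Theorem~4 says that the complementary sensitivity function $T$ keeps a positive distance from the forbidden sets precisely when the functions $1+T(\Delta-1)$, $\Delta\in\Omega$, are uniformly bounded away from zero in the right half plane. Their main result, Theorem~5, deduces the existence of a robustly stabilizing controller. The proof, which is the only one we know in this generality, applies the argument principle on an unbounded contour and deforms the Nyquist curves. Further arguments handle the points where $\Delta=1$, the point at infinity, and the uniformity of the bound.

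This raises two questions. Is it necessary to count encirclements? And how must the Nyquist curve depend on the perturbation? We show that no counting is needed. The smallest modulus of $1+T(\Delta-1)$ on a large disc is either $0$ or at least a fixed $\varepsilon>0$, and it cannot jump along a path of perturbations. This excludes zeros and gives the uniform bound in one step.

As for the second question, pointwise dependence is not enough: \emph{Theorems~4 and~5 of \cite{ringh2020} are false as literally stated}, so we cannot prove them in that form. We obtain their full conclusions when the convergence in the compactness assumption is locally uniform on the closed half plane. The proof in \cite{ringh2020} already uses this property, and every perturbation set considered there has it. For the remaining sets admitted in \cite{ringh2020}, we obtain the same conclusions with the forbidden sets replaced by cluster sets.

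The ingredients are classical. Deducing stability of a connected family from a boundary test is the zero exclusion principle, which goes back to Frazer and Duncan \cite{frazer1929}; see \cite{barmish1994}, and \cite{mawhin1997} for a proof by degree theory. Carrying an a priori bound along a homotopy is the method of Megretski and Rantzer \cite{megretski1997}. Using the minimum modulus instead of a zero count is a textbook route to Hurwitz's theorem, cf.\ \cite{remmert1991}. What we add is their use in a short proof for this setting, the corrected statements, and the counterexample.

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:main} contains the theorems together with their complete proofs. The counterexample is presented in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes. The appendix proves a variant without compactness and verifies the counterexample; the main proof does not depend on it.

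\section{Background and problem formulation}\label{sec:background}
We begin by recalling the setting of \cite{ringh2020} and identifying the assumption that needs attention.

\subsection{Notation}
The open and closed right half planes are $\mC_+$ and $\Cbar$. We write $\Hinf$ for the bounded analytic functions on $\mC_+$, with the supremum norm $\|\cdot\|$, and $\cA$ for those that extend continuously to $\Cbar$. In \cite{ringh2020} the latter class is denoted $\Hinf(\mC_+)\cap\mathcal{C}(i\mR)$. By $T(\infty)$ we mean the limit of $T(s)$ as $|s|\to\infty$ in $\Cbar$. The constant function $1$ is denoted by $I$, and $\dist(A,x):=\inf_{y\in A}|x-y|$, with $\dist(\emptyset,x)=\infty$.

\subsection{Problem formulation}
The plant $P\not\equiv0$ is a scalar proper rational function. Its poles $p_1,\ldots,p_n$ and zeros $z_1,\ldots,z_m$ in $\Cbar$ are assumed to be simple and to lie in $\mC_+$. A controller $K$ is a quotient of functions in $\Hinf$. It \emph{stabilizes the loop with perturbation} $\Delta\in\cA$ if the four functions
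\begin{equation}\label{eq:four}
\frac{X}{1+PK\Delta},\qquad X\in\{1,\,P,\,K,\,PK\},
\end{equation}
are stable. It \emph{stabilizes $P$} if this holds for $\Delta=I$, and it \emph{robustly stabilizes $P$ with respect to $\Omega$} if this holds for all $\Delta\in\Omega$.

Here stable means belonging to $\Hinf$, with one proviso. The interpolation problem in \cite{ringh2020} imposes no roll-off, properness of $K$ being treated separately \cite[Sec.~IV-B]{ringh2020}. Accordingly, if $P$ has relative degree $r>0$, the function with $X=K$ is only required to lie in $(s+1)^r\Hinf$.

\subsection{The unperturbed problem}
Let $T:=PK/(1+PK)$. For $\Delta=I$, the functions \eqref{eq:four} are $1-T$, $P(1-T)$, $T/P$, and $T$. This gives the classical fact, cf.\ \cite{doyle1992}, that $K$ stabilizes $P$ if and only if $T\in\Hinf$ and
\begin{equation}\label{eq:interpolation}
T(p_k)=1,\quad T(z_\ell)=0\qquad\text{for all } k,\ell.
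\end{equation}
Every such $T\not\equiv1$ is realized by the controller
\begin{equation}\label{eq:controller}
K=\frac{T}{P(1-T)}.
\end{equation}

\subsection{Assumptions on the perturbations}\label{sec:ass}
In \cite[Sec.~II-D]{ringh2020}, the set $\Omega\subset\cA$ is subject to the following conditions.
\begin{enumerate}
\item[(A1)] $I\in\Omega$, and $N:=\sup_{\Delta\in\Omega}\|\Delta\|<\infty$.
\item[(A2)] For each $\Delta\in\Omega$ there is a path $(\Delta_t)_{t\in[0,1]}$ in $\Omega$ from $\Delta_0=I$ to $\Delta_1=\Delta$ such that $t\mapsto\Delta_t(s)$ is continuous for every $s\in\Cbar$.
\item[(A3)] Each sequence in $\Omega$ has a subsequence that converges pointwise on $\Cbar$ to an element of $\Omega$.
\end{enumerate}
It is also assumed there that $\Delta(p_k)\ne0$ for all $\Delta$ and $k$, which we will not need.

Near the end of \cite[App.~A]{ringh2020}, the subsequence in (A3) is taken to satisfy $\Delta_j(s_j)\to\Delta(s)$ whenever $s_j\to s$ in $\Cbar$. For $s\in i\mR$ this does not follow from (A3). It amounts to the following condition.
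\begin{enumerate}
\item[(A3$'$)] Each sequence in $\Omega$ has a subsequence that converges uniformly on compact subsets of $\Cbar$ to an element of $\Omega$.
\end{enumerate}

\begin{ex}\label{ex:parametric}
Let $\Omega=\{\Delta_q\mid q\in\Theta\}$ satisfy (A1), where $\Theta\subset\mR^d$ is compact and path-connected and $(q,s)\mapsto\Delta_q(s)$ is continuous on $\Theta\times\Cbar$. Then (A2) is clear, and (A3$'$) follows from uniform continuity on compact sets. This covers the uncertain gains, phases, delays, stable poles, and minimum phase zeros of \cite{ringh2020}, as well as their combinations.
\end{ex}

\section{Robust stabilization via the maximum principle}\label{sec:main}
Given $T$, we write
\[
F_\Delta:=1+T(\Delta-1).
\]
The role of this function is explained by a standard reduction, cf.\ \cite[Lem.~3]{ringh2020}.

\begin{lemma}\label{lem:reduction}
Let $K$ stabilize $P$, let $T=PK/(1+PK)$, and let $\Delta\in\cA$. Then $K$ stabilizes the loop with perturbation $\Delta$ if and only if $1/F_\Delta\in\Hinf$.
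\end{lemma}

\begin{proof}
Since $1+PK\Delta=(1+PK)F_\Delta$, each function in \eqref{eq:four} is its unperturbed counterpart times $1/F_\Delta$. Conversely, $1/F_\Delta$ is the sum of the functions with $X=1$ and $X=PK$.
\end{proof}

\begin{remark}
If $T/P$ is bounded, the same proof puts all four functions \eqref{eq:four} in $\Hinf$. In \cite{ringh2020}, stability is instead expressed through nonvanishing of $1+PK\Delta$ and absence of cancellations. This leads to the same condition on $F_\Delta$, because $1+PK\Delta=F_\Delta/(1-T)$, while $F_\Delta=\Delta$ at the poles of $PK$.
\end{remark}

The forbidden set of \cite{ringh2020} at the frequency $\omega\in\mR$ is
\[
\Lambda(i\omega):=\left\{\frac{1}{1-\Delta(i\omega)}\;\Big|\;\Delta\in\Omega,\ \Delta(i\omega)\neq1\right\}.
\]
For $\zeta\in i\mR\cup\{\infty\}$, let the \emph{cluster set} $\Lambda^*(\zeta)$ consist of all finite limits
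\[
\lim_{j\to\infty}\frac{1}{1-\Delta_j(s_j)},\qquad \Delta_j\in\Omega,\quad s_j\in\Cbar,\quad s_j\to\zeta.
\]
This set is closed, by a diagonal argument. Thus $\Lambda(\infty):=\Lambda^*(\infty)$ is exactly the forbidden set at infinity in \cite{ringh2020}, and $\Lambda^*$ applies that definition at every boundary point.

Constant sequences show that $\Lambda(i\omega)\subset\Lambda^*(i\omega)$. Moreover,
\begin{equation}\label{eq:equal}
\Lambda^*(i\omega)=\Lambda(i\omega)\quad\text{if (A3$'$) holds.}
\end{equation}
Indeed, if $z$ is a limit as above, then $\Delta_j(s_j)\to\Delta(i\omega)$ along a subsequence for some $\Delta\in\Omega$, and so $z(1-\Delta(i\omega))=1$.

\begin{thm}\label{thm:equivalence}
Let $\Omega$ satisfy (A1) and (A2). Let $T\in\cA$, and suppose that $T(\infty)$ exists and $T(\infty)\notin\Lambda(\infty)$. Consider the statements
\begin{enumerate}
\item $\inf\{|F_\Delta(s)| : s\in\Cbar,\ \Delta\in\Omega\}>0$,
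\item $\inf_{\omega\in\mR}\dist(\Lambda(i\omega),T(i\omega))>0$,
\item $T(i\omega)\notin\Lambda(i\omega)$ for all $\omega\in\mR$,
\item $T(i\omega)\notin\Lambda^*(i\omega)$ for all $\omega\in\mR$.
\end{enumerate}
Then 4) $\Leftrightarrow$ 1) $\Rightarrow$ 2) $\Rightarrow$ 3). If (A3$'$) also holds, all four statements are equivalent.
\end{thm}

\begin{proof}
Wherever $\Delta(s)\ne1$, the number $\lambda=1/(1-\Delta(s))$ satisfies
\begin{equation}\label{eq:identity}
\lambda-T(s)=\lambda F_\Delta(s),\qquad |\lambda|\ge\frac{1}{1+N}.
\end{equation}
Hence 1) gives a uniform positive lower bound on $|\lambda-T(s)|$. This yields 2) and, on taking limits, 4). Clearly 2) implies 3), and under (A3$'$) statements 3) and 4) coincide by \eqref{eq:equal}. It remains to show that 4) implies 1).

\emph{Outside a disc.} For $j\ge2$, let $D_j$ be the open disc having the real interval $(1/j,j)$ as a diameter. These discs increase to $\mC_+$. We claim that, for some $j$,
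\begin{equation}\label{eq:outside}
|F_\Delta(s)|\ge1/j\quad\text{for all } s\in\Cbar\setminus D_j,\ \Delta\in\Omega.
\end{equation}
If not, choose $s_j\in\Cbar\setminus D_j$ and $\Delta_j\in\Omega$ with $|F_{\Delta_j}(s_j)|<1/j$; in particular, $\Delta_j(s_j)\neq1$. Along a subsequence, $s_j\to\zeta\in i\mR\cup\{\infty\}$, and \eqref{eq:identity} gives
\[
\frac{1}{1-\Delta_j(s_j)}=\frac{T(s_j)}{1-F_{\Delta_j}(s_j)}\to T(\zeta).
\]
Thus $T(\zeta)\in\Lambda^*(\zeta)$, contrary to 4) or to the assumption at infinity. Fix $j$ as in \eqref{eq:outside}.

\emph{Inside the disc.} Given $\Delta\in\Omega$, take a path as in (A2) and set
\[
\mu(t):=\min_{s\in\bar D_j}|F_{\Delta_t}(s)|.
\]
The functions $F_{\Delta_t}$ are uniformly bounded on $\mC_+$, so by Cauchy's estimate they have a common Lipschitz constant on $\bar D_j$. Together with (A2), this makes $F_{\Delta_t}(s)$ jointly continuous on the compact set $[0,1]\times\bar D_j$. Hence $\mu$ is continuous.

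If $\mu(t)>0$, the maximum principle applies to $1/F_{\Delta_t}$ on $\bar D_j$, and \eqref{eq:outside} gives $\mu(t)\ge1/j$. So $\mu$ takes no value in $(0,1/j)$. Since $\mu(0)=1$, the intermediate value theorem forces $\mu(1)\ge1/j$. With \eqref{eq:outside}, this shows that $|F_\Delta|\ge1/j$ on all of $\Cbar$.
\end{proof}

The bound in 1) passes to limits as $|s|\to\infty$, so it also holds at $s=\infty$ in the sense of \cite{ringh2020}. The equivalence of 1) and 2) is therefore the conclusion of \cite[Thm.~4]{ringh2020}. The corrected form of \cite[Thm.~5]{ringh2020} now follows.

\begin{thm}\label{thm:main}
Let $\Omega$ satisfy (A1), (A2), and (A3$'$). Suppose that some $T\in\cA$ with a limit at infinity satisfies
\begin{enumerate}
\item[i)] the conditions \eqref{eq:interpolation},
\item[ii)] $T(i\omega)\notin\Lambda(i\omega)$ for all $\omega\in\mR$,
\item[iii)] $T(\infty)\notin\Lambda(\infty)$.
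\end{enumerate}
Then some controller robustly stabilizes $P$ with respect to $\Omega$. The same is true under (A1) and (A2) alone if $\Lambda$ is replaced by $\Lambda^*$ in ii).
\end{thm}

\begin{proof}
By Theorem~\ref{thm:equivalence}, there is an $\varepsilon>0$ with $|F_\Delta|\ge\varepsilon$ on $\Cbar$ for all $\Delta\in\Omega$. If $T\not\equiv1$, apply Lemma~\ref{lem:reduction} to the controller \eqref{eq:controller}. If $T\equiv1$, then $m=0$, and we first replace $T$ by
\[
1-\frac{\varepsilon}{2(1+N)}\prod_{k=1}^n\frac{s-p_k}{s+\bar p_k}.
\]
This preserves \eqref{eq:interpolation} and changes each $F_\Delta$ by at most $\varepsilon/2$.
\end{proof}

One can also strengthen the assumption on the paths and omit compactness altogether. This applies, for instance, to every convex set satisfying (A1).

\begin{cor}\label{cor:paths}
Let $\Omega$ and $T$ be as in Theorem~\ref{thm:equivalence}, and suppose that the paths in (A2) can be chosen with $(t,s)\mapsto\Delta_t(s)$ continuous on $[0,1]\times\Cbar$. Then 1) and 2) are equivalent. Moreover, if $T\not\equiv1$ satisfies \eqref{eq:interpolation} and statement 3), then \eqref{eq:controller} robustly stabilizes $P$ with respect to $\Omega$.
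\end{cor}

\begin{proof}
See Appendix~\ref{app:paths}.
\end{proof}

\section{Example: pointwise assumptions are not sufficient}\label{sec:example}
In this section we show that (A3$'$) cannot be replaced by (A3) in Theorems~\ref{thm:equivalence} and~\ref{thm:main}. Consider the real-rational all-pass functions
\begin{equation}\label{eq:blaschke}
B_a(s):=\frac{(s-a)(s-\bar a)}{(s+a)(s+\bar a)},\qquad a\in\mC_+,
\end{equation}
and put $B_0:=I$. Let $Q$ be the closed triangle with vertices $0$, $3$, and $3+3i$, which has $p:=2+i$ as an interior point. Take
\begin{subequations}\label{eq:example}
\begin{align}
\Omega&:=\{B_a\mid a\in\partial Q\},\\
P&:=\frac{1}{B_p}=\frac{s^2+4s+5}{s^2-4s+5},\\
T&:=\frac{2}{2+B_p}=\frac{2(s^2+4s+5)}{3s^2+4s+15}.
\end{align}
\end{subequations}
The plant is biproper, with unstable poles $2\pm i$ and no zeros in $\Cbar$, and $T$ corresponds to the controller $K=2$.

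\begin{prop}\label{prop:counter}
The set $\Omega$ in \eqref{eq:example} satisfies (A1)--(A3), and none of its elements vanishes at an unstable pole of $P$. The function $T\in\cA$ satisfies i)--iii) of Theorem~\ref{thm:main}, and $\dist(\Lambda(i\omega),T(i\omega))\ge1/6$ for all $\omega\in\mR$. Nevertheless, some $F_\Delta$ with $\Delta\in\Omega$ has a zero in $\mC_+$, and no controller robustly stabilizes $P$ with respect to $\Omega$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

This contradicts the literal statements of both Theorem~4 and Theorem~5 in \cite{ringh2020}. The mechanism is visible for real $a>0$, where $B_a(s)=B_1(s/a)$. As $a\to0$, the Nyquist curve of $B_a$ makes its two turns around the origin in an ever narrower band of frequencies, and the turns disappear in the pointwise limit. The cluster set detects them. Since $B_1$ takes the value $-1/2$ in $\mC_+$, we have $T(0)=2/3\in\Lambda^*(0)$, whereas $\Lambda(0)=\emptyset$.

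\section{Conclusions and future directions}\label{sec:conclusions}
The interpolation criterion of \cite{ringh2020} fails under purely pointwise assumptions. It is valid when the convergence is locally uniform on $\Cbar$, or when cluster sets are used as forbidden sets, and in both cases it follows from the maximum principle on one disc. In particular, it holds for all the parametric uncertainties considered in \cite{ringh2020}. We have not addressed the question, raised there, of characterizing when the constrained interpolation problem is solvable.

\appendix

\subsection{Proof of Corollary~\ref{cor:paths}}\label{app:paths}
Assume 3), and join $I$ to a given $\Delta\in\Omega$ by a jointly continuous path. By Example~\ref{ex:parametric}, the set $\{\Delta_t\mid t\in[0,1]\}$ satisfies (A1), (A2), and (A3$'$). Its forbidden sets, including the one at infinity, are contained in those of $\Omega$. Theorem~\ref{thm:equivalence} thus gives $1/F_\Delta\in\cA$, and the claim about \eqref{eq:controller} follows from Lemma~\ref{lem:reduction}.

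Now assume 2), with lower bound $\delta>0$. On $i\mR$ we have $F_\Delta=1$ where $\Delta=1$, and elsewhere \eqref{eq:identity} gives
\[
\left|\frac1{F_\Delta}\right|=\left|1+\frac{T}{\lambda-T}\right|\le1+\frac{\|T\|}{\delta}.
\]
The norm of a function in $\cA$ equals the supremum of its modulus on $i\mR$ \cite{hoffman1962}, so this bound holds on $\Cbar$. It does not depend on $\Delta$, which proves 1). The converse is part of Theorem~\ref{thm:equivalence}.
\qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
\emph{The set $\Omega$.} Every nonzero $a\in Q$ lies in $\mC_+$. Hence $B_a\in\cA$, with $|B_a|=1$ on $i\mR$, and (A1) holds with $N=1$. For fixed $s\in\Cbar\setminus\{0\}$, the denominator in \eqref{eq:blaschke} is nonzero for all $a\in Q$, and the formula gives $1$ at $a=0$. For $s=0$ we have $B_a(0)=1$ for all $a\in Q$. So $a\mapsto B_a(s)$ is continuous on $\partial Q$ for every $s\in\Cbar$. As $\partial Q$ is path-connected and compact, (A2) and (A3) follow. Since $p,\bar p\notin\partial Q$, no element of $\Omega$ vanishes at $p$ or $\bar p$.

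\emph{The function $T$.} From $|B_p|\le1$ we get $T\in\cA$, and clearly $T(p)=T(\bar p)=1$ and $T(\infty)=2/3$. As $|s|\to\infty$, we have $B_a(s)\to1$ uniformly in $a\in Q$, so $\Lambda(\infty)=\emptyset$. On $i\mR$,
\[
|F_{B_a}|=\left|\frac{B_p+2B_a}{2+B_p}\right|\ge\frac13,
\]
and \eqref{eq:identity} gives $\dist(\Lambda(i\omega),T(i\omega))\ge1/6$.

\emph{Nonexistence of a controller.} Let $\hat T\in\Hinf$ be any function with $\hat T(p)=1$. We show that the continuous function
\[
G(a,s):=1+\hat T(s)(B_a(s)-1)
\]
has a zero in $\partial Q\times\mC_+$. Suppose it has none. Then the winding number $w(s)$ of the loop $a\mapsto G(a,s)$ about the origin is independent of $s$, because $\mC_+$ is connected. For large $|s|$ we have $|G(a,s)-1|<1$ for all $a$, so $w(s)=0$. On the other hand,
\[
G(a,p)=(p-a)\,\frac{p-\bar a}{(p+a)(p+\bar a)}.
\]
The first factor winds once around the origin as $a$ traverses $\partial Q$ counterclockwise. The second is continuous and nonzero on the whole triangle $Q$, so its winding number is zero. Hence $w(p)=1$, a contradiction.

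Taking $\hat T=T$ shows that some $F_\Delta$ has a zero in $\mC_+$. Finally, any controller that stabilizes $P$ has a complementary sensitivity function $\hat T$ of the above kind. By Lemma~\ref{lem:reduction}, it fails to stabilize the loop for some $\Delta\in\Omega$.
\qed

\begin{thebibliography}{10}

\bibitem{barmish1994}
B.R. Barmish.
\newblock {\em New Tools for Robustness of Linear Systems}.
\newblock Macmillan, New York, 1994.

\bibitem{doyle1992}
J.C. Doyle, B.A. Francis, and A.~Tannenbaum.
\newblock {\em Feedback Control Theory}.
\newblock Macmillan, New York, 1992.

\bibitem{frazer1929}
R.A. Frazer and W.J. Duncan.
\newblock On the criteria for the stability of small motions.
\newblock {\em Proceedings of the Royal Society of London A}, 124:642--654, 1929.

\bibitem{hoffman1962}
K.~Hoffman.
\newblock {\em Banach Spaces of Analytic Functions}.
\newblock Prentice-Hall, Englewood Cliffs, 1962.

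\bibitem{khargonekar1985}
P.P. Khargonekar and A.~Tannenbaum.
\newblock Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty.
\newblock {\em IEEE Transactions on Automatic Control}, 30(10):1005--1013, 1985.

\bibitem{kimura1984}
H.~Kimura.
\newblock Robust stabilizability for a class of transfer functions.
\newblock {\em IEEE Transactions on Automatic Control}, 29(9):788--793, 1984.

\bibitem{mawhin1997}
J.~Mawhin.
\newblock Some remarks on the $\Omega$-stability for families of polynomials.
\newblock {\em Archivum Mathematicum}, 33(1--2):139--145, 1997.

\bibitem{megretski1997}
A.~Megretski and A.~Rantzer.
\newblock System analysis via integral quadratic constraints.
\newblock {\em IEEE Transactions on Automatic Control}, 42(6):819--830, 1997.

\bibitem{remmert1991}
R.~Remmert.
\newblock {\em Theory of Complex Functions}.
\newblock Springer, New York, 1991.

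\bibitem{ringh2019}
A.~Ringh, J.~Karlsson, and A.~Lindquist.
\newblock An analytic interpolation approach to stability margins with emphasis on time delay.
\newblock {\em arXiv:1912.08734}, 2019.

\bibitem{ringh2020}
A.~Ringh, J.~Karlsson, and A.~Lindquist.
\newblock On analytic interpolation with non-classical constraints for solving problems in robust control.
\newblock {\em arXiv:2010.14018}, 2020.

\bibitem{tannenbaum1980}
A.~Tannenbaum.
\newblock Feedback stabilization of linear dynamical plants with uncertainty in the gain factor.
\newblock {\em International Journal of Control}, 32(1):1--16, 1980.

\end{thebibliography}

\end{document}
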